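# AN INTERIOR MAPPING THEOREM FOR UNIFORMLY CONTINUOUS MAPPINGS AND UNBOUNDED SETS OF LINEAR SURJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We show that in the interior mapping theorem of Fabian and Preiss for reflexive spaces the approximating convex set of linear surjections need not be bounded, provided the mapping has a closed domain and is locally uniformly continuous. This follows from a theorem in which no operators occur. Let $X$ be an Asplund space or a space with a Lipschitz Gâteaux smooth bump (for instance a separable one), and let $Y$ be any Banach space. A locally uniformly continuous mapping $F$ from $X$ to $Y$ is open with rate $\alpha>0$ if, for each norm one $y^*\in Y^*$, the function $y^*\circ F$ increases with rate $\alpha$ along one fixed unit vector. This statement fails for Lipschitz mappings on a nonseparable $\ell_1(\Gamma)$, and for continuous mappings on a nonseparable Asplund space. The proof applies Caristi's principle to random points of $X$.

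**Key words:** Interior mapping theorem, Asplund space, smooth bump function, pseudo-Jacobian, $\varphi$-accretive mapping.

**Classification:** 47J07, 49J52, 58C15

---

**1. Introduction.** Clarke [5] and Pourciau [15] proved that a Lipschitz mapping from $R^n$ to $R^k$ covers a neighbourhood of the image of a point at which its generalized Jacobian consists of surjections. Fabian and Preiss carried this result over to reflexive spaces.

Throughout, $X$ and $Y$ are real Banach spaces. We write $B(x,r)$ and $\mathring B(x,r)$ for closed and open balls, and $B_X$, $S_X$ for the unit ball and the unit sphere.

**Theorem 1** ([9, Theorem 2]). Let $X$, $Y$ be reflexive, $r>0$, $\varrho>0$, $\beta\ge0$. Consider a mapping $F:D(F)\subset X\to Y$, a point $x_0\in D(F)$, and a convex set $\mathcal M\subset\mathcal L(X,Y)$. Suppose that to each $x\in B(x_0,r)\cap D(F)$ and each $h\in X$ there correspond $\varepsilon\in(0,1]$ and $L\in\mathcal M$ with

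$$x-\varepsilon h\in D(F),\qquad \|F(x-\varepsilon h)-Fx+\varepsilon Lh\|\le\varepsilon\beta\|h\|,\tag{1}$$

and that

$$L(B_X)\supset(\beta+\varrho)B_Y\quad\text{for all }L\in\mathcal M.\tag{2}$$

Suppose also that $\mathcal M$ is bounded. If $F$ is continuous and $D(F)$ is closed, or if the graph of $F$ is closed and $Y$ is superreflexive, then

$$\mathring B(Fx_0,\varrho r)\subset F(B(x_0,r)\cap D(F)).$$

Later work of Páles [14], of Cibulka and Fabian [3], and of Cibulka, Fabian and Ioffe [4] admits convex constraints and, under conditions of compactness type on $\mathcal M$, nonreflexive spaces. The set $\mathcal M$ remains bounded in these versions of Theorem 1. This is a serious restriction, since in Theorem 1 it forces $F$ to be Lipschitz on $\mathring B(x_0,r)$.

Unbounded sets of operators were used by Jeyakumar and Luc [13] in finite dimensions. In Banach spaces, Jaramillo, Lajara and Madiedo [12, Theorem 3.1] allow them, but assume a chain rule for the functions $x\mapsto\|Fx-y\|$. They verify this rule for continuous Gâteaux differentiable mappings and for certain locally Lipschitz ones.

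The difficulty is that a step of length $\tau$ may change $Fx$ by much more than $\tau$. A gain measured by the functional norming $y-Fx$ then need not reduce $\|Fx-y\|$, however smooth the norm of $Y$ is. The same difficulty appears in Browder's theory of $\varphi$-accretive mappings [1], continued for example in [8]. Browder's surjectivity theorem asks for a smooth target and a local Lipschitz condition or, for special targets, a Hölder condition with exponent greater than $1/2$.

We shall use smoothness of the domain instead, and this permits any modulus of continuity and any target. Call $X$ *admissible* if at least one of the following holds:

- $X$ is an Asplund space, that is, its separable subspaces have separable duals;
- $X$ carries a Lipschitz Gâteaux differentiable bump, that is, a nonzero function with bounded support.

Every weakly compactly generated space has an equivalent Gâteaux differentiable norm [7, Chapter II], and hence such a bump. In particular, all separable and all reflexive spaces are admissible.

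A mapping is *locally uniformly continuous* if each point of its domain has a relative neighbourhood on which it is uniformly continuous. For a real function $f$ we put

$$D^+f(x;h)=\limsup_{\tau\downarrow0}\frac{f(x+\tau h)-f(x)}{\tau}.$$

Our main result is the following.

**Theorem 2.** Let $X$ be admissible and let $Y$ be an arbitrary Banach space. Let $H\subset X$ be a closed bounded convex set containing $0$, let $U$ be an open set containing $x_0+H$, and let $F:U\to Y$ be locally uniformly continuous. Let $\alpha>0$, and suppose that for every $y^*\in S_{Y^*}$ there is $h\in H$ such that

$$D^+(y^*\circ F)(x;h)\ge\alpha\quad\text{for all }x\in U.\tag{3}$$

Then $\mathring B(Fx_0,\alpha)\subset F(x_0+H)$.

If $X$ is an Asplund space, it suffices to assume this for $y^*$ in a norm dense subset of $S_{Y^*}$.

From it we obtain an extension of Theorem 1 with the same radius.

**Theorem 3.** Let $X$ be reflexive, $r>0$, $\varrho>0$, $\beta\ge0$. Let $F:D(F)\subset X\to Y$, $x_0\in D(F)$, and a convex set $\mathcal M\subset\mathcal L(X,Y)$ satisfy conditions (1) and (2) of Theorem 1. Suppose that either

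(a) $D(F)$ is closed and $F$ is locally uniformly continuous, or

(b) $F$ has a closed graph and $\mathcal M$ is bounded.

Then $\mathring B(Fx_0,\varrho r)\subset F(B(x_0,r)\cap D(F))$.

Case (b) contains both cases of Theorem 1 and is an easy supplement. The substance is case (a), where $\mathcal M$ may be unbounded.

Theorem 2 seems to be new also for Lipschitz mappings between separable spaces. It requires no compactness, and no Fréchet smooth norms on $Y$ such as those in [9, Remark 6].

The idea of the proof is to move a random point $\xi$ of $X$ and to watch only the mean value of $F\xi$. A jump made with small probability changes this mean by a small multiple of a fixed vector. Jumps made on disjoint events add up, so the separation theorem lets us steer the mean (Lemma 3). A smooth bump on $X$ shows that $\xi$ can meanwhile be kept, with high probability, close to a nonrandom point. This gives a mean value inclusion (Lemma 4).

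In Section 3 we deduce Theorems 2 and 3, with consequences for pseudo-Jacobians and $\varphi$-accretive mappings. Section 4 shows that in Theorem 2 the assumption on $X$ cannot be omitted and local uniform continuity cannot be weakened to continuity.

**2. Caristi's principle for random points.** Caristi's theorem [2] says that a self-mapping $T$ of a nonempty complete metric space has a fixed point if $\operatorname{dist}(p,Tp)\le f(p)-f(Tp)$ for all $p$, where $f\ge0$ is lower semicontinuous. We use it in the following form.

**Lemma 1.** Let $E$ be a Banach space, $Z$ a nonempty closed subset of $[0,1]\times E$, and $C\ge0$. Suppose that for every $(t,z)\in Z$ with $t<1$ there is $(t',z')\in Z$ with $t'>t$ and $\|z'-z\|\le C(t'-t)$. Then $Z$ contains a point of the form $(1,z)$.

**Proof.** Otherwise $(t,z)\mapsto(t',z')$ would be a self-mapping of $Z$ without fixed points. It would satisfy Caristi's condition for the sum metric and $f(t,z)=(1+C)(1-t)$. ∎

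The Lebesgue measure of $G\subset[0,1]$ is denoted by $|G|$. Measurability of vector functions means strong measurability, and their integrals are Bochner integrals. The next lemma is the familiar approximate form of Lyapunov's convexity theorem, cf. [16]. We shall use it much as it is used for spike variations in control theory.

**Lemma 2.** Let $g$ be an integrable function on a measurable set $G\subset[0,1]$, with values in a Banach space. Let $a_1,\dots,a_n\ge0$, $\sum a_i\le1$, and $\eta>0$. Then there are disjoint measurable sets $A_i\subset G$ with

$$|A_i|=a_i|G|,\qquad\Big\|\int_{A_i}g-a_i\int_Gg\Big\|<\eta,\qquad i=1,\dots,n.$$

**Proof.** Take a simple function $g_0$ with $\int_G\|g-g_0\|<\eta/2$. From each level set of $g_0$ cut disjoint portions of relative measures $a_1,\dots,a_n$, and let $A_i$ be the union of the $i$-th portions. Then $\int_{A_i}g_0=a_i\int_Gg_0$, and the estimate follows. ∎

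For the rest of this section we fix numbers $R>0$, $d>0$, a closed convex set $H$ with $0\in H\subset B(0,R)\subset X$, and a vector $w\in Y$. We also fix a bounded uniformly continuous mapping $F$ from the open convex set $U=H+\mathring B(0,d)$ into $Y$. Let $\mathcal D$ be the set of those $y^*\in Y^*$ for which there is $h\in H$ such that

$$\langle y^*,F(x+\tau h)-Fx\rangle\ge\tau\langle y^*,w\rangle\quad\text{whenever }\tau>0\text{ and }x,\,x+\tau h\in U.\tag{4}$$

We assume one of the following:

(G) $X$ has a Lipschitz Gâteaux differentiable bump and $\mathcal D=Y^*$;

(A) $X$ is an Asplund space and $\mathcal D$ is norm dense in $Y^*$.

**Lemma 3.** Let $0<\delta\le d/3$. There are a closed subspace $E\subset X$ and a Lipschitz Gâteaux differentiable function $\psi:E\to[0,\infty)$, with $\psi(0)=0$ and $\psi(x)=1$ for $\|x\|\ge\delta$, which have the following property.

Let $c\in H\cap E$, let $G\subset[0,1]$ and $\zeta:G\to\delta B_E$ be measurable, and let $\varepsilon>0$. For $h\in H\cap E$ and $0<\tau\le\delta/R$ put

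$$v(h,\tau)=\frac1\tau\int_G\big(F(c+\zeta+\tau h)-F(c+\zeta)\big),$$

$$e(h,\tau)=\frac1\tau\int_G\big(\psi(\zeta+\tau h)-\psi(\zeta)-\tau\langle\psi'(\zeta),h\rangle\big).$$

Then

$$|G|\,w\in\overline{\operatorname{co}}\,\{v(h,\tau):\ h\in H\cap E,\ 0<\tau\le\delta/R,\ e(h,\tau)<\varepsilon\}.\tag{5}$$

**Proof.** If $b$ is a Lipschitz bump on $E$, we may arrange by translation and scaling that $b(0)=1$ and $b(x)=0$ for $\|x\|\ge\delta$. Then $\psi=(1-b)^2$ has the required values and is Lipschitz. It is Gâteaux or Fréchet differentiable if $b$ is.

The function $\langle\psi'(\zeta),h\rangle$ is measurable, being a pointwise limit of difference quotients. The integrand defining $e(h,\tau)$, divided by $\tau$, is bounded in absolute value by $2R\operatorname{Lip}\psi$.

*Case* (G). Take $E=X$. Given $y^*\in Y^*$, choose $h$ as in (4). Then $\langle y^*,v(h,\tau)\rangle\ge|G|\langle y^*,w\rangle$ for all $\tau\in(0,\delta/R]$. By dominated convergence, $e(h,\tau)\to0$ as $\tau\downarrow0$. So no functional strictly separates $|G|w$ from the closed convex set in (5), and (5) follows.

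*Case* (A). We use the customary closing-off argument of separable reduction. Put $W=H+\mathring B(0,2\delta)$. For a finite sequence $a=(x_1,\dots,x_n)$ in $W$ and a rational $\tau\in(0,\delta/R]$, consider the vectors

$$\frac1{n\tau}\sum_{j=1}^n\big(F(x_j+\tau h)-Fx_j\big),\qquad h\in H.\tag{6}$$

They form a bounded set, whose support function is therefore norm continuous on $Y^*$. By (4) this function majorizes $\langle\cdot,w\rangle$ on $\mathcal D$, and hence everywhere. Thus $w$ lies in the closed convex hull of the vectors (6). Choose a countable set $H(a,\tau)\subset H$ such that this remains true when $h$ runs through $H(a,\tau)$ only.

Start with $E_1=\{0\}$ and $C_0=\emptyset$. Given a separable closed subspace $E_k$, choose a countable dense subset $C_k\supset C_{k-1}$ of $W\cap E_k$. Let $E_{k+1}$ be the closed span of $E_k$ and of all the sets $H(a,\tau)$ for which the terms of $a$ lie in $C_k$. Put $E=\overline{\bigcup E_k}$ and $C=\bigcup C_k$. Since $W$ is open, $C$ is dense in $W\cap E$.

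The dual of $E$ is separable, so $E$ has an equivalent Fréchet differentiable norm [7, Chapter II]. We may therefore take $\psi$ Fréchet differentiable.

Now let $c$, $G$, $\zeta$, $\varepsilon$ be given. We may assume $|G|>0$. The functions

$$\sup_{h\in H\cap E}\frac1\tau\big|\psi(\zeta+\tau h)-\psi(\zeta)-\tau\langle\psi'(\zeta),h\rangle\big|$$

are measurable because $E$ is separable. They are uniformly bounded and tend pointwise to $0$ as $\tau\downarrow0$. Hence we can fix a rational $\tau\in(0,\delta/R]$ such that $e(h,\tau)<\varepsilon$ for all $h\in H\cap E$.

The function $c+\zeta$ takes its values in $W\cap E$. It is thus a limit in measure of simple functions $\xi_k:G\to C$. After a change on a set of small measure, we may assume that each $\xi_k$ is constant on the members of a finite partition of $G$ into sets of equal measure. By the construction of $E$, the point $|G|w$ lies in the closed convex hull of the vectors

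$$v_k(h)=\frac1\tau\int_G\big(F(\xi_k+\tau h)-F\xi_k\big),\qquad h\in H\cap E.$$

Since $F$ is bounded and uniformly continuous, $v_k(h)\to v(h,\tau)$ uniformly in $h\in H\cap E$. This gives (5). ∎

The next lemma may be regarded as a vector valued relative of the multidirectional mean value inequality of Clarke and Ledyaev [6].

**Lemma 4.** Under either of the assumptions (G) and (A), the point $F0+w$ belongs to the closure of $F(H)$.

**Proof.** Fix $\delta\in(0,d/3]$ and take $E$, $\psi$ from Lemma 3. Let $K>0$ be a Lipschitz constant of $\psi$. Then fix $\varepsilon>0$ and put

$$m(t)=\frac{\varepsilon}{KR}\big(\exp(KRt)-1\big),\qquad\sigma=\varepsilon+m(1)\|w\|.$$

The function $m$ is convex and $m'=\varepsilon+KRm$, so

$$m(t+s)\ge m(t)+s\big(\varepsilon+KRm(t)\big).\tag{7}$$

Let $T$ be the closure of $H+B(0,2\delta)$. Note that $T\subset U$. Denote by $Z$ the set of all

$$(t,c,\xi)\in[0,1]\times E\times L_1([0,1];E)$$

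such that $c\in t(H\cap E)$, $\xi\in T$ almost everywhere, and

$$\int_0^1\psi(\xi-c)\le m(t),\tag{8}$$

$$\Big\|\int_0^1F\xi-F0-tw\Big\|\le\sigma t.\tag{9}$$

Clearly $(0,0,0)\in Z$. The set $Z$ is closed: $H$ is closed and bounded, a sequence convergent in $L_1$ has an almost everywhere convergent subsequence, and $F$, $\psi$ are bounded and continuous.

We verify the hypothesis of Lemma 1. Let $(t,c,\xi)\in Z$ and $t<1$. Put

$$\zeta=\xi-c,\qquad G=\{\|\zeta\|\le\delta\}.$$

Then $c\in H\cap E$, and (8) gives $1-|G|\le m(t)$. By Lemma 3 there are $h_i\in H\cap E$, $\tau_i\in(0,\delta/R]$ and $\lambda_i\ge0$, $i=1,\dots,n$, with $\sum\lambda_i=1$, such that

$$\bar e:=\sum\lambda_ie(h_i,\tau_i)<\varepsilon$$

and such that $\bar v:=\sum\lambda_iv(h_i,\tau_i)$ satisfies $\|\bar v-|G|w\|<\varepsilon$. In particular,

$$\|\bar v-w\|<\sigma.\tag{10}$$

Put $\bar h=\sum\lambda_ih_i$. All these objects now stay fixed, and the symbols $O$, $o$ refer to $s\downarrow0$.

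Let $s>0$ be so small that $t+s\le1$ and $s\sum\lambda_i/\tau_i\le1$. Apply Lemma 2 with $a_i=s\lambda_i/\tau_i$ and $\eta=s^2$ to the function

$$g=\big(F(\xi+\tau_jh_j)-F\xi,\ \psi(\zeta+\tau_jh_j)-\psi(\zeta)\big)_{j=1}^n:\ G\to(Y\times\mathbb R)^n.$$

With the resulting sets $A_i$ define

$$\xi_s=\xi+\sum_{i=1}^n\tau_ih_i\,1_{A_i},\qquad c_s=c+s\bar h.$$

By convexity, $c_s\in(t+s)(H\cap E)$. On each $A_i$ we have $\|\xi_s-c\|\le2\delta$, so $\xi_s\in T$ almost everywhere. Moreover,

$$\|c_s-c\|\le Rs,\qquad\|\xi_s-\xi\|_{L_1}\le\sum\tau_iR|A_i|\le Rs.\tag{11}$$

By the choice of the $A_i$,

$$\int_0^1F\xi_s-\int_0^1F\xi=\sum_i\int_{A_i}\big(F(\xi+\tau_ih_i)-F\xi\big)=s\bar v+O(s^2).$$

In view of (10), the triple $(t+s,c_s,\xi_s)$ satisfies (9) for all small $s$.

To check (8), write

$$\int_0^1\psi(\xi_s-c_s)-\int_0^1\psi(\zeta)=I_1+I_2,$$

where

$$I_1=\sum_i\int_{A_i}\big(\psi(\zeta+\tau_ih_i-s\bar h)-\psi(\zeta-s\bar h)\big),\qquad I_2=\int_0^1\big(\psi(\zeta-s\bar h)-\psi(\zeta)\big).$$

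Deleting both occurrences of $s\bar h$ from $I_1$ changes it by at most $2KRs\sum|A_i|=O(s^2)$. Hence, by the choice of the $A_i$ and the linearity of the Gâteaux derivative,

$$I_1=s\sum_i\frac{\lambda_i}{\tau_i}\int_G\big(\psi(\zeta+\tau_ih_i)-\psi(\zeta)\big)+O(s^2)=s\bar e+s\int_G\langle\psi'(\zeta),\bar h\rangle+O(s^2).$$

By dominated convergence,

$$I_2=-s\int_0^1\langle\psi'(\zeta),\bar h\rangle+o(s).$$

The integrals over $G$ cancel, and we are left with

$$I_1+I_2\le s\big(\bar e+KR(1-|G|)\big)+o(s)\le s\big(\bar e+KRm(t)\big)+o(s).$$

Since $\bar e<\varepsilon$, inequality (7) shows that $(t+s,c_s,\xi_s)$ satisfies (8) for all small $s$. So this triple belongs to $Z$, and by (11) Lemma 1 applies.

We obtain a point $(1,c,\xi)\in Z$. Here $c\in H$, and $\|\xi-c\|\le\delta$ outside a set of measure at most $m(1)$. If $\omega$ denotes the modulus of continuity of $F$, then (9) yields

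$$\operatorname{dist}(F0+w,F(H))\le\|Fc-F0-w\|\le\sigma+\omega(\delta)+2m(1)\sup_U\|F\|.$$

For fixed $\delta$, both $\sigma$ and $m(1)$ tend to $0$ with $\varepsilon$. The distance is therefore at most $\omega(\delta)$, and it remains to let $\delta\downarrow0$. ∎

**3. Proofs of Theorems 2 and 3 and some consequences.** To pass from approximate to exact solutions we use Caristi's principle once more, as in [9, Corollary 1].

**Proof of Theorem 2.** A continuous real function on $[0,\tau]$ whose upper right Dini derivative is at least $\alpha$ on $[0,\tau)$ increases by at least $\alpha\tau$. Thus, if $y^*$ and $h$ satisfy (3), then

$$\langle y^*,F(z+\tau h)-Fz\rangle\ge\alpha\tau\quad\text{whenever }\tau>0\text{ and }[z,z+\tau h]\subset U.\tag{12}$$

Let $\|y-Fx_0\|<a<\alpha$. The set

$$Z=\{(t,x)\in[0,1]\times X:\ x\in x_0+tH,\ \|Fx-y\|\le a(1-t)\}$$

is closed and contains $(0,x_0)$. It is enough to verify the hypothesis of Lemma 1, since a point $(1,x)\in Z$ satisfies $x\in x_0+H$ and $Fx=y$.

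Let $(t,x)\in Z$ and $t<1$. If $\|Fx-y\|<a(1-t)$, then $(t',x)\in Z$ for $t'$ slightly greater than $t$, because $tH\subset t'H$.

Suppose that $\|Fx-y\|=a(1-t)$, and put $u=(y-Fx)/\|y-Fx\|$. Choose $s>0$ so small that $s\alpha\le a(1-t)$, that the set $x+sH+\mathring B(0,s)$ is contained in $U$, and that $F$ is bounded and uniformly continuous on this set.

We apply Lemma 4 to the mapping $F(x+\cdot)$, the set $sH$, the number $d=s$, and the vector $w=s\alpha u$. If $y^*\in S_{Y^*}$ and $h$ satisfy (3), then by (12) every nonnegative multiple of $y^*$ satisfies (4) with the vector $sh$. So (G) or (A) holds. The lemma provides $x'\in x+sH$ with

$$\|Fx'-Fx-s\alpha u\|\le(\alpha-a)s.$$

Then $t+s\le1$, $x'\in x_0+(t+s)H$, and

$$\|Fx'-y\|\le\|Fx-y\|-s\alpha+(\alpha-a)s=a(1-t-s).$$

Thus $(t+s,x')\in Z$. Finally, $\|x'-x\|\le s\sup_{h\in H}\|h\|$, as Lemma 1 requires. ∎

**Corollary 1.** Let $X$, $Y$ be arbitrary Banach spaces. Let $H\subset X$ be a weakly compact convex set containing $0$, let $U\supset x_0+H$ be open, and let $F:U\to Y$ be locally uniformly continuous. Let $\alpha>0$, $\gamma\ge0$, and let $\mathcal M\subset\mathcal L(X,Y)$ be a nonempty convex set such that $L(H)\supset(\alpha+\gamma)B_Y$ for all $L\in\mathcal M$. Suppose that

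$$D^+(y^*\circ F)(x;h)\ge\inf_{L\in\mathcal M}\langle y^*,Lh\rangle-\gamma\quad\text{for }x\in U,\ h\in H,\ y^*\in S_{Y^*}.\tag{13}$$

Then $\mathring B(Fx_0,\alpha)\subset F(x_0+H)$.

**Proof.** Fix $y^*\in S_{Y^*}$. The function $(h,L)\mapsto\langle y^*,Lh\rangle$ is affine in each variable and weakly continuous in $h$. Both sets are convex and $H$ is weakly compact, so the minimax theorem [10] gives

$$\max_{h\in H}\inf_{L\in\mathcal M}\langle y^*,Lh\rangle=\inf_{L\in\mathcal M}\max_{h\in H}\langle y^*,Lh\rangle\ge\alpha+\gamma.$$

Together with (13), this yields (3). The closed span $X_1$ of $H$ is weakly compactly generated, and hence admissible. Apply Theorem 2 to $F(x_0+\cdot)$ on $(U-x_0)\cap X_1$. ∎

**Proof of Theorem 3.** Put $U=\mathring B(x_0,r)$. We first show that $U\subset D(F)$ and that $F$ is locally uniformly continuous on $U$. Let $x\in U\cap D(F)$ and $x+u\in U$.

In case (a), the set of $t\in[0,1]$ with $x+tu\in D(F)$ is closed. If its maximum $t$ were less than $1$, condition (1) at the point $x+tu$ with $h=-(1-t)u$ would produce a larger element. Hence $x+u\in D(F)$.

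In case (b), put $C=(\beta+\sup_{L\in\mathcal M}\|L\|)\|u\|$ and

$$Z=\{(t,y)\in[0,1]\times Y:\ (x+tu,y)\in\operatorname{graph}F,\ \|y-Fx\|\le Ct\}.$$

This set is closed and nonempty. The same use of (1) verifies the hypothesis of Lemma 1, with $t'=t+\varepsilon(1-t)$. Hence $x+u\in D(F)$ and $\|F(x+u)-Fx\|\le C$.

Taking $x=x_0$, we get $U\subset D(F)$ in both cases. In case (b) we also see that $F$ is Lipschitz on $U$.

Next let $x\in U$, $h\in X$ and $y^*\in S_{Y^*}$. Applying (1) to the vectors $-sh$ with $s\downarrow0$, we find arbitrarily small $\tau>0$ and operators $L_\tau\in\mathcal M$ such that

$$\|F(x+\tau h)-Fx-\tau L_\tau h\|\le\tau\beta\|h\|.$$

Therefore

$$D^+(y^*\circ F)(x;h)\ge\inf_{L\in\mathcal M}\langle y^*,Lh\rangle-\beta\|h\|.\tag{14}$$

Let $0<r'<r$. The ball $H=r'B_X$ is weakly compact. By (2) and (14), Corollary 1 applies with $\alpha=\varrho r'$ and $\gamma=\beta r'$. It gives $\mathring B(Fx_0,\varrho r')\subset F(B(x_0,r'))$. Now let $r'\uparrow r$. ∎

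**Remark 1.** a) Reflexivity was used only in the last paragraph. By (14) and Theorem 2, Theorem 3 holds for every admissible $X$ and every $Y$ if (2) is replaced by the following condition:

(2′) for every $y^*\in S_{Y^*}$ there is $h\in B_X$ such that $\langle y^*,Lh\rangle\ge\beta+\varrho$ for all $L\in\mathcal M$.

This is condition (i) of [9, Lemma 2], which goes back to Clarke [5]. For reflexive $X$ it is equivalent to (2).

b) Without reflexivity, (2) itself is not enough. On $c_0$ take $Fx=\sup_nx_n$, and let $\mathcal M$ be the convex hull of the coordinate functionals. Since $\inf_nu_n\le F(x+u)-Fx\le\sup_nu_n$, conditions (1) and (2) hold with $\beta=\varrho=1/2$. Yet $F\ge0=F0$.

c) If $JF$ is a pseudo-Jacobian mapping for $F$ on $U$, then the convex hull of $JF(U)$ satisfies (13) with $\gamma=0$; see [12, (2.2)]. So for reflexive $X$ and locally uniformly continuous $F$, the chain rule condition may be omitted from the open mapping theorem [12, Theorem 3.1], restated in [11, Theorem 9].

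The last consequence concerns Browder's strongly $\varphi$-accretive mappings. It needs no Hölder condition and no assumption on the norm of $Y$.

**Corollary 2.** Let $\varphi:X\to Y^*$ satisfy $\|\varphi(x)\|\le\|x\|$ and $\varphi(tx)=t\varphi(x)$ for $x\in X$, $t\ge0$. Suppose that $X$ is an Asplund space and $\varphi(X)$ is dense in $Y^*$, or that $X$ is admissible and $\varphi(X)=Y^*$. Let $F:X\to Y$ be locally uniformly continuous, and assume that for some $c>0$

$$\langle\varphi(x-x'),Fx-Fx'\rangle\ge c\|x-x'\|^2,\qquad x,x'\in X.$$

Then $F$ is a homeomorphism of $X$ onto $Y$.

**Proof.** The assumptions give $\|Fx-Fx'\|\ge c\|x-x'\|$, so only surjectivity is at issue. For $u\in S_X$ we have $0<\|\varphi(u)\|\le1$, and $y^*=\varphi(u)/\|\varphi(u)\|$ satisfies

$$\langle y^*,F(x+\tau u)-Fx\rangle\ge c\tau,\qquad x\in X,\ \tau>0.$$

These functionals are dense in $S_{Y^*}$ in the first case and exhaust it in the second. Theorem 2, with $H=rB_X$ and $\alpha=cr$, gives $\mathring B(F0,cr)\subset F(X)$ for every $r>0$. ∎

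**4. Examples.** The first example shows that the assumption on $X$ in Theorem 2 cannot be dropped, and that it cannot be transferred to $Y$.

**Example 1.** Let $X=\ell_1(\Gamma)$, where $\Gamma$ has the cardinality of the continuum. There is a mapping $F:X\to Y$ which satisfies (3) for every $y^*\in S_{Y^*}$, with $U=X$, $H=B_X$ and $\alpha=1/2$, while $F(B_X)$ is not a neighbourhood of $F0$. It can be chosen so that either

(i) $Y$ is separable and $F$ is Lipschitz, or

(ii) $Y$ is a separable Hilbert space and $F$ is uniformly continuous.

**Proof.** Put $p=1$ in case (i) and $p=2$ in case (ii), and let $N=\{0,1,\dots\}$. Let $V_2=\ell_2(N\times N)$. Let $V_1$ be the space of matrices $a=(a_{l,n})$ with rows in $c_0$ for which

$$\|a\|=\sum_l\ \sup\Big\{\sum_{n\in A}|a_{l,n}|:\ \operatorname{card}A\le2^{l+2}\Big\}<\infty.$$

Thus $V_1$ is an $\ell_1$-sum of spaces isomorphic to $c_0$. In both cases $V_p$ is separable and its norm is majorized by the $\ell_p$-norm. For each $l$, the unit vectors $e_{l,n}$ tend weakly to $0$ in $V_p$ as $n\to\infty$.

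Put $Y=\mathbb R\oplus_2V_p$. Identify $\Gamma$ with the set of all pairs $\gamma=(v_\gamma,\nu_\gamma)$, where $v_\gamma\in B_Y$ and $\nu_\gamma:N\to N$. Define $Qx=\sum_\gamma x_\gamma v_\gamma$, so that $\|Q\|\le1$.

For $l\in N$ let $\theta_l(t)$ be the distance from $|t|$ to the complement of the interval $(2^{-l-2},2^{-l+1})$. Each $\theta_l$ is $1$-Lipschitz, and $0\le\theta_l\le2^{-l}$. No number lies in more than three of these intervals, so

$$\sum_l|\theta_l(t)-\theta_l(t')|\le3|t-t'|.$$

Also, $\theta_l(t)\ge|t|/2\ge2^{-l-2}$ when $2^{-l-1}\le|t|\le2^{-l}$. Define

$$(\Phi x)_{l,n}=\Big(2^{(p-1)l}\sum_{\gamma:\ \nu_\gamma(l)=n}\theta_l(x_\gamma)^p\Big)^{1/p},\qquad Fx=Qx+(0,9\Phi x).$$

We have $\Phi0=0$, and Minkowski's inequality gives

$$\sum_{l,n}|(\Phi x-\Phi x')_{l,n}|^p\le\sum_{\gamma,l}2^{(p-1)l}|\theta_l(x_\gamma)-\theta_l(x'_\gamma)|^p\le3\|x-x'\|.$$

So $F$ maps $X$ into $Y$ and has the stated continuity.

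Let $y^*=(a,z^*)\in S_{Y^*}$. Choose $\gamma=(v,\nu)$ with

$$\langle y^*,v\rangle\ge\frac34,\qquad\sum_l2^l|\langle z^*,e_{l,\nu(l)}\rangle|\le\frac1{36}.$$

Adding $\tau e_\gamma$ to $x$ changes only the entries $(l,\nu(l))$ of $\Phi x$, the $l$-th of them by at most $2^l\tau$. Hence

$$\langle y^*,F(x+\tau e_\gamma)-Fx\rangle\ge\Big(\frac34-\frac9{36}\Big)\tau=\frac\tau2,$$

which gives (3).

Finally, let $\|x\|\le1$. The $l$-th row of $\Phi x$ has at most $2^{l+2}$ nonzero entries. Therefore, in both cases,

$$\|\Phi x\|^p=\sum_{\gamma,l}2^{(p-1)l}\theta_l(x_\gamma)^p\ge\frac18\|x\|,$$

and so $\|\Phi x\|\ge\|x\|/8$. If $Fx\in\mathbb R\times\{0\}$, then $\frac98\|x\|\le9\|\Phi x\|\le\|Qx\|\le\|x\|$, whence $x=0$. Thus $F(B_X)$ meets the line $\mathbb R\times\{0\}$ only at $F0=0$. ∎

The second example shows that continuity of $F$ is not enough in Theorem 2.

**Example 2.** There are an Asplund space $X$, a Hilbert space $Y$, and a continuous mapping $F:X\to Y$ which satisfies (3) for every $y^*\in S_{Y^*}$, with $U=X$, $H=B_X$ and $\alpha=1$, while $F(X)$ is not a neighbourhood of $F0$.

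**Proof.** Let $\omega_1$ be the first uncountable ordinal, and put $Y=\mathbb R\oplus_2\ell_2(\omega_1)$. Let $X$ be the Banach space of continuous functions $x:[0,\omega_1)\to Y$ which vanish from some ordinal on, with the supremum norm.

A separable subspace of $X$ embeds into $C([0,\kappa];Y_0)$ for some $\kappa<\omega_1$ and some separable closed subspace $Y_0\subset Y$. The dual of the latter space is $\ell_1([0,\kappa];Y_0)$, which is separable. Hence $X$ is an Asplund space.

For $x\in X$ and $\kappa<\omega_1$ put

$$S_\kappa(x)=\max_{\lambda\le\kappa}\|x(\lambda)-x(0)\|^2,\qquad(\Phi x)_\kappa=\big(S_{\kappa+1}(x)-S_\kappa(x)\big)^{1/2}.$$

The function $\kappa\mapsto S_\kappa(x)$ is nondecreasing, vanishes at $0$, and is continuous at limit ordinals. By transfinite induction, $\sum_{\lambda<\kappa}(\Phi x)_\lambda^2=S_\kappa(x)$. Consequently $\Phi x\in\ell_2(\omega_1)$ and

$$\|\Phi x\|=\sup_{\lambda<\omega_1}\|x(\lambda)-x(0)\|\ge\|x(0)\|.$$

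Each coordinate of $\Phi x$ depends continuously on $x$, and so does $\|\Phi x\|$. In a Hilbert space, weak convergence together with convergence of the norms implies norm convergence. Hence $\Phi$ is continuous. Define

$$Fx=x(0)+(0,2\Phi x).$$

Let $y^*$ be a unit vector of $Y^*=Y$. Its component in $\ell_2(\omega_1)$ is supported in $[0,\kappa)$ for some $\kappa<\omega_1$. The function $h=y^*1_{[0,\kappa]}$ belongs to $S_X$. Adding $\tau h$ to $x$ does not change $S_\lambda(x)$ for $\lambda\le\kappa$, and hence does not change $(\Phi x)_\lambda$ for $\lambda<\kappa$. Thus $\langle y^*,F(x+\tau h)-Fx\rangle=\tau$, and (3) holds.

If $Fx\in\mathbb R\times\{0\}$, then $2\|x(0)\|\le2\|\Phi x\|\le\|x(0)\|$. This forces $x(0)=0$ and $\Phi x=0$. So $F(X)$ meets the line $\mathbb R\times\{0\}$ only at $F0=0$. ∎

**Remark 2.** The last sentence of Theorem 2 does not extend to all admissible spaces. Let $X=\ell_1$ and $Y=\mathbb R\oplus_2\ell_2$, let $(v_n)$ be dense in $B_Y$, and put

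$$Fx=\sum_nx_nv_n+\big(0,(2|x_n|^{1/2})_n\big).$$

This mapping is uniformly continuous. If $y^*\in S_{Y^*}$ has finite support, then (3) holds with $\alpha=1/2$ and $h=e_n$, for any $n$ beyond the support with $\langle y^*,v_n\rangle\ge1/2$. But if $x\in B_X$ and $Fx\in\mathbb R\times\{0\}$, then $2\|x\|^{1/2}\le\|x\|$, and so $x=0$.

**Final note.** The space $X$ of Example 2 is neither separable nor reflexive. We have not decided whether continuity of $F$ suffices in Theorem 2 when $X$ is separable or reflexive, nor whether it suffices in Theorem 3(a).
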